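\documentclass{elsart}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}
\def\dem{\noindent{\sc Proof: }}
\def\findem{\hfill$\square$}
\def\RM{\mathbb{R}}
\def\PM{\mathbb{P}}
\def\EM{\mathbb{E}}
\def\hr{\mathcal{H}}
\def\pr{\mathcal{P}}
\def\rr{\mathcal{R}}
\def\ar{\mathcal{A}}
\def\er{\mathcal{E}}
\def\cc{\mathfrak{c}}
\def\eps{\varepsilon}
\def\Var{\operatorname{Var}}

\begin{document}

\begin{frontmatter}

\title{Asymptotically efficient estimation of a regression function when the noise depends on it in an unknown way}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A regression function in a known H\"older ball of order $\beta\in(1,2]$ is estimated under absolute error loss. The law of each observation is an unknown function of the design point and of the regression value, with smoothness $\kappa>\beta$, finite continuous Fisher information and more than two moments. We determine when one estimator attains, for all such laws, the sharp minimax constant of the problem with known law. At a given point, and around a function interior to the ball, this is possible if and only if the function is \emph{not} of class $C^\kappa$ near the point. Uniformly over the ball, it is possible outside a set of points of measure $\mu_n\to0$ if and only if $\mu_n n^{1/(4\beta+2)}\to\infty$.
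\end{abstract}

\end{frontmatter}

\section{Introduction}

Suppose that the value of a function $S$ at a point is to be recovered from
\begin{equation}\label{model}
y_k=S(x_k)+G\big(x_k,S(x_k)\big)\xi_k,\qquad x_k=k/n,\quad 1\le k\le n.
\end{equation}
The $\xi_k$ are independent, centred, of variance one and with a common density. Neither this density nor the scale function $G(x,\theta)$ is known. More generally, we shall let the whole law of $y_k$ be an unknown smooth function of $x_k$ and of its mean $S(x_k)$.

Noise whose size follows the signal is common in econometrics \citep{gq} and in count or intensity data. The spread of the observations then carries information on the signal, as \citet{jf} observed for linear models. For Gaussian noise the Fisher information on $S(x_k)$ is $(1+2(\partial_\theta G)^2)/G^2$, which can be arbitrarily larger than $1/G^2$. When the law is known, the Fisher information fixes the noise level of the limiting Gaussian experiment \citep{gn}. When it is unknown there is an obstacle. Even infinitely many observations reveal $G$ only \emph{along} the graph of $S$, whereas the score involves the derivative of $G$ \emph{across} that graph.

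Earlier work on unknown noise does not meet this obstacle. \citet{brua} studies scales that are unknown functionals of $S$, with absolute error at a point and the weak H\"older classes of \citet{gp06}, and states a sharp constant governed by the variance. The likelihood ratios in that paper are taken against a measure whose variance moves with the parameter, so the term $\partial_\theta G$ does not appear. The variance also governs the sharp integrated risks of \citet{ep} and \citet{gp09}. \citet{carroll}, \citet{cm} and \citet{fryz} estimate an unknown relation between mean and variance, and use it to weight or rescale the data. In the tradition of \citet{stone}, the estimators of \citet{lx} and \citet{yss} exploit the Fisher information for \emph{location}, whose score can be read from the law of the observations at one point.

We ask whether the full Fisher information can be used when the law is unknown. We work on an ordinary H\"older ball of order $\beta\in(1,2]$ with known parameters, and with regular laws of a known smoothness $\kappa>\beta$, as defined in section 2. There are two answers.

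At a given point $z_0$, the answer depends on the roughness of the regression function. One estimator attains the known-law minimax constant, for every regular law, around every function which is not $C^\kappa$ in any neighbourhood of $z_0$. Around any other function interior to the ball, no estimator comes within a bounded factor of that constant for all laws.

Without any roughness assumption the score need not be identifiable. Nevertheless one estimator attains the known-law constant uniformly over the ball, except on a set of points of small measure. The smallest possible order of this measure is determined exactly: any $\mu_n\gg n^{-1/(4\beta+2)}$ will do, and no other sequence will.

The constant is the value of a white noise problem, and we do not give it in closed form. For quadratic loss, bounds on the analogous value are due to \citet{dl} and \citet{young}. Our estimators use nearly minimax rules for that problem, and we make no claim about their computation.

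Section 2 gives the assumptions and the risk. Section 3 treats a given point and section 4 treats arbitrary regression functions. The theorems are proved in section 5 from five lemmas, which are collected in the appendix.

\section{Statement of the problem}

Fix $M,K>0$ and $\beta=1+\alpha$ with $0<\alpha\le1$. Write $\|\cdot\|$ for the uniform norm and $[f]_\alpha=\sup_{x\ne x'}|f(x)-f(x')|/|x-x'|^\alpha$. The regression function belongs to
$$\hr=\{S\in C^1[0,1]:\ \|S\|\le M,\ \|S'\|\le M,\ [S']_\alpha\le K\}.$$
Throughout the paper
$$h=n^{-1/(2\beta+1)},\qquad r=\frac{\beta}{2\beta+1},\qquad \varphi_n=n^r=h^{-\beta}=\sqrt{nh}.$$

Let $D=[0,1]\times[-M-1,M+1]$. A \emph{law} is a family $P=(P_{x,\theta})_{(x,\theta)\in D}$ of distributions on $\RM$ such that $P_{x,\theta}$ has mean $\theta$. The observations are independent, with
$$y_k\sim P_{x_k,S(x_k)},\qquad 1\le k\le n.$$
Fix a non-integer $\kappa>\beta$, and let $\|\cdot\|_\kappa$ be the norm of the H\"older space $C^\kappa(D)$. For an integer $L\ge1$, let $\pr_L$ be the set of laws such that $\int|y|^{2+1/L}dP_{x,\theta}\le L$ on $D$ and such that, for every $\psi\in C_c^\infty(\RM)$, the function $m_\psi(x,\theta)=\int\psi\,dP_{x,\theta}$ satisfies
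\begin{equation}\label{smooth}
\|m_\psi\|_\kappa\le L\max_{0\le i\le L}\sup_y\,(1+|y|)^L|\psi^{(i)}(y)|.
\end{equation}
These sets increase with $L$. We call $P$ \emph{regular} if it belongs to some $\pr_L$ and has densities $p_{x,\theta}$ with respect to a $\sigma$-finite measure $\nu$, such that $(x,\theta)\mapsto\sqrt{p_{x,\theta}}\in L^2(\nu)$ is continuous and has a continuous derivative in $\theta$. Its Fisher information is
$$I(x,\theta)=4\int\big(\partial_\theta\sqrt{p_{x,\theta}}\big)^2d\nu .$$
The numbers $M,K,\beta,\kappa$ are known. The law, the measure $\nu$ and the integer $L$ are not.

\begin{remark}\label{example}
Model (\ref{model}) gives a regular law if $G\in C^\kappa(D)$ is positive and the noise has a moment of order greater than two and an absolutely continuous density $p$ with $\int(1+t^2)p'^2/p<\infty$. Indeed, location--scale families with this property are continuously differentiable in quadratic mean. Moreover the derivatives of $(\theta,g)\mapsto\EM\psi(\theta+g\xi)$ have the form $\EM\,\xi^l\psi^{(i)}(\theta+g\xi)$ with $l\le i$, and $|\xi|\le C(1+|\theta+g\xi|)$ when $\theta$ and $1/g$ are bounded. This gives (\ref{smooth}). Here
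$$I=\frac1{G^2}\int\Big((1+t\,\partial_\theta G)\frac{p'(t)}{p(t)}+\partial_\theta G\Big)^2p(t)\,dt .$$
\end{remark}

Let $\Sigma=\{f\in C^1(\RM):[f']_\alpha\le K\}$, and consider the white noise model
\begin{equation}\label{wn}
dY(t)=f(t)\,dt+\sigma\,dW(t),\qquad t\in\RM,\quad f\in\Sigma .
\end{equation}
Define
$$\cc=\inf_T\sup_{f\in\Sigma}\EM|T(Y)-f(0)|\quad\text{for }\sigma=1,$$
the infimum being over all estimators. Then $0<\cc<\infty$. The change of scale $f\mapsto b^{-\beta}f(b\,\cdot)$ preserves $\Sigma$ and shows that the minimax risk at noise level $\sigma$ is $\cc\,\sigma^{2r}$.

For an estimator $\tilde S_n$ and a regular law, the normalized risk at a point $z$ is
$$\rho_n(z;\tilde S_n,S,P)=\varphi_n\,I(z,S(z))^{r}\;\EM_{S,P}|\tilde S_n(z)-S(z)| .$$
For $z_0\in(0,1)$, $S_0\in\hr$ and $\delta>0$, the local maximal risk is
$$\rr_{z_0,\delta}(\tilde S_n,S_0,P)=\sup\{\rho_n(z_0;\tilde S_n,S,P):\ S\in\hr,\ \|S-S_0\|\le\delta\}.$$
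We say that $S_0$ is \emph{singular at $z_0$} if there is no neighbourhood of $z_0$ on which it is of class $C^\kappa$.

\begin{remark}
The functions singular at every point form a residual subset of $(\hr,\|\cdot\|)$. Indeed, the members of $\hr$ whose $C^\kappa$ norm on a given rational interval is at most a given integer form a closed set. Its interior is empty, as one sees by taking convex combinations with a member of $\hr$ that is not $C^\kappa$ on the interval.
\end{remark}

\section{Lower and upper bounds}

We first describe the statistics from which the estimators are made. Fix a sequence $\psi_1,\psi_2,\dots$ in $C_c^\infty(\RM)$ which is dense in $C_0(\RM)$, and put $\psi_0(y)=y$. Let $m_j(x,\theta)=\int\psi_j\,dP_{x,\theta}$ and
$$v_j(x)=m_j(x,S(x)),\qquad s_j(x)=\partial_\theta m_j(x,S(x)),$$
so that $v_0=S$ and $s_0=1$. We call the $s_j$ the \emph{slopes}. For a compactly supported $\phi$ put
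\begin{equation}\label{X}
X_j(\phi,z)=\frac1{\varphi_n}\sum_{k=1}^n\phi\Big(\frac{x_k-z}h\Big)\psi_j(y_k).
\end{equation}
Within distance $O(h)$ of $z$, the mean of $\psi_j(y_k)-s_j(z)y_k$ is a polynomial in $x_k$ up to an error $o(h^\beta)$. The polynomial can be removed on a wider window, in the spirit of \citet{yss}, and what remains is a control variate for $y_k$. With the first $L$ control variates, the variance can be brought down to
\begin{equation}\label{VL}
V_L(x,\theta)=\min_{1\le j\le L}\Var_{x,\theta}\big(y+\psi_j(y)-\partial_\theta m_j(x,\theta)\,y\big),
\end{equation}
which tends to $1/I$. This description of the information goes back to \citet{huber}, and adaptation through many moment conditions to \citet{newey}. The new question is whether the slopes can be learned.

The first theorem fixes the benchmark. It is of a classical kind \citep[compare][]{low,gn}.

\begin{theo}\label{th1}
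For every regular law $P$, every $S_0\in\hr$ and every $\delta>0$,
$$\lim_{n\to\infty}\inf_{\tilde S_n}\rr_{z_0,\delta}(\tilde S_n,S_0,P)=\cc,$$
where the estimators may depend on $P$.
\end{theo}

\begin{theo}\label{th2}
There is an estimator $\hat S_n$, depending only on $z_0,M,K,\beta,\kappa$, such that for every regular law $P$ and every $S_0\in\hr$ singular at $z_0$,
$$\lim_{\delta\to0}\limsup_{n\to\infty}\rr_{z_0,\delta}(\hat S_n,S_0,P)=\cc .$$
A second estimator satisfies this equality for every regular law that does not depend on $x$ and every non-constant $S_0\in\hr$.
\end{theo}

\begin{theo}\label{th3}
Suppose that $S_0\in t\hr$ for some $t\in(0,1)$ and that $S_0$ is not singular at $z_0$. There are regular laws $P^a$, $a>0$, of the form (\ref{model}) with Gaussian noise, such that every estimator satisfies
$$\sup_{a>0}\ \lim_{\delta\to0}\limsup_{n\to\infty}\rr_{z_0,\delta}(\tilde S_n,S_0,P^a)=\infty .$$
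If $S_0$ is constant, these laws can be taken independent of $x$.
\end{theo}

In model (\ref{model}) with Gaussian noise, the risk in theorem \ref{th2} is $(1+2(\partial_\theta G)^2)^{-r}$ times the minimax risk for a known variance of the same size that does not depend on $S$.

\section{Case of an arbitrary regression function}

We now drop the roughness assumption and ask at how many points efficiency must fail. Estimators are jointly measurable functions of the data and of $z\in[0,1]$. For $0\le\mu<1$ define
$$\tilde\rr_\mu(\tilde S_n,P)=\sup_{S\in\hr}\ \inf_{|E|\le\mu}\ \sup_{z\in[0,1]\setminus E}\rho_n(z;\tilde S_n,S,P),$$
where $|E|$ is Lebesgue measure. The exceptional set $E$ may thus depend on $S$ and $P$. In this section $(\mu_n)$ is a sequence in $[0,1)$ tending to zero. Discarding such a set does not lower the benchmark.

\begin{theo}\label{th4}
For every regular law $P$,
$$\liminf_{n\to\infty}\inf_{\tilde S_n}\tilde\rr_{\mu_n}(\tilde S_n,P)\ge\cc,$$
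where the estimators may depend on $P$.
\end{theo}

\begin{theo}\label{th5}
If $\mu_nn^{1/(4\beta+2)}\to\infty$, there is an estimator $\hat S_n$, depending only on $(\mu_n),M,K,\beta,\kappa$, such that for every regular law $P$,
$$\lim_{n\to\infty}\tilde\rr_{\mu_n}(\hat S_n,P)=\cc .$$
\end{theo}

\begin{theo}\label{th6}
Suppose that $\mu_nn^{1/(4\beta+2)}$ does not tend to infinity. Let $P^a$ be the law of model (\ref{model}) with Gaussian noise and $G(x,\theta)=e^{a\theta}$. Then every estimator satisfies
$$\sup_{a>0}\ \limsup_{n\to\infty}\tilde\rr_{\mu_n}(\tilde S_n,P^a)=\infty .$$
\end{theo}

The threshold is therefore the same whether the whole law is unknown or only one real parameter.

\begin{remark}\label{unif}
The proofs of theorems \ref{th2} and \ref{th5} give bounds in terms of $V_L$ that are uniform over $\pr_L$; see (\ref{bound2}) and (\ref{bound5}). In remark \ref{example}, fix $p$ and let $G$ range over a bounded subset of $C^\kappa(D)$ on which $1/G$ is bounded. These laws lie in one $\pr_L$. Both $V_L$ and $I$ are continuous functions of $(\theta,G,\partial_\theta G)$, so $V_L\to1/I$ uniformly by lemma \ref{info} and Dini's theorem. The two upper bounds are thus uniform in $G$, and $G$ may itself depend on $S$. This covers the scale functionals
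$$g^2(x,S)=G_1(x,S(x))+\int_0^1G_2(S(t))\,dt$$
of \citet{brua}, for positive $G_1\in C^\kappa(D)$ and continuous $G_2\ge0$.
\end{remark}

\begin{remark}
The uniform bounds of remark \ref{unif} fail if $G$ is only as smooth as $S$. Take Gaussian noise and $G(x,\theta)=\exp\{a(\theta-S(x))\}$. These functions have bounded $\beta$-H\"older norms as $S$ ranges over $\hr$, and $I=1+2a^2$ on the graph of $S$. But the data are $S(x_k)+\xi_k$. By theorems \ref{th1} and \ref{th4} for the homoscedastic law, the worst normalized risk is asymptotically at least $\cc(1+2a^2)^r$.
\end{remark}

\section{Proof of the theorems}

\subsection{Proof of theorem \ref{th1}}

Let $\check S$ be the mean of the $y_k$ with $|x_k-z_0|\le h$, truncated to $[-M,M]$. When $P$ is known, $\partial_\theta m_j(z_0,\check S)$ estimates $s_j(z_0)$ consistently, uniformly over $\hr$. The upper bound follows from lemmas \ref{control} and \ref{info} by letting $L\to\infty$.

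For the lower bound, let $S_1\in\hr$, $z\in(0,1)$ and $\sigma^2=1/I(z,S_1(z))$. Let $\Pi$ be the prior of lemma \ref{white}(a) for this $\sigma$ and some $\eps>0$. For a sequence $z_n\to z$ put $S_f=S_1+h^\beta f((\cdot-z_n)/h)$. We claim that
\begin{equation}\label{bayes}
\liminf_{n\to\infty}\inf_T\int\varphi_n\,\EM_{S_f,P}|T-S_f(z_n)|\,\Pi(df)\ge\cc\,\sigma^{2r}-\eps .
\end{equation}
The shifts $t_k(f)=S_f(x_k)-S_1(x_k)$ tend to zero uniformly, and $\sum_kt_k(f)t_k(g)\to\int fg$. By regularity, the squared $L^2(\nu)$ remainders in the first order expansions of the root densities have sum $o(1)$, and the squared scores are uniformly integrable. Local asymptotic normality for independent observations \citep[Chapter II]{ih} applies. It says that, under $S_1$, the finite vector of likelihood ratios of the $S_f$ converges in distribution to that of model (\ref{wn}) under $f=0$. The Bayes risk is at least the expectation of a non-negative continuous function of this vector, with equality in (\ref{wn}). This proves (\ref{bayes}).

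Now let $\pi_\eta(u)=z_0+\operatorname{sign}(u-z_0)(|u-z_0|-\eta)_+$, a $1$-Lipschitz map, and
$$S_1(x)=t\Big(S_0(z_0)+\int_{z_0}^xS_0'(\pi_\eta(u))\,du\Big).$$
Take $t<1$ close to $1$ and then $\eta$ small. Then $\|S_1-S_0\|<\delta$, the three inequalities defining $\hr$ are strict for $S_1$, and $S_1$ is affine on $[z_0-\eta,z_0+\eta]$. With $z_n=z_0$, the functions $S_f$ belong to $\hr$ for large $n$. To check the H\"older condition, take $x$ in the support of the perturbation. If $|x'-z_0|\le\eta$, only the perturbation contributes to $S_f'(x)-S_f'(x')$. Otherwise $|x-x'|\ge\eta/2$, and the perturbation contributes $O(h^\alpha)$. Since $I(z_0,S_f(z_0))\to\sigma^{-2}$, the lower bound follows from (\ref{bayes}).\findem

\subsection{Proof of theorem \ref{th2}}

The slopes may be learned arbitrarily slowly, so the number of control variates has to be chosen from the data.

\emph{Construction.} Discard the observations with $|x_k-z_0|\le\sqrt h$, and divide $[0,1]$ into $\lceil\log n\rceil$ equal bins. On each bin let $\tilde v_j$ be the mean of the remaining $\psi_j(y_k)$, rounded to a multiple of $1/n$. The rounding makes all choices below measurable. Put $\eps_n=(\log n)^{-1/2}$ and
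$$\er_L=\Big\{\max_{0\le j\le L}\|\tilde v_j-v_j\|\le\eps_n\Big\}.$$
The $v_j$, $j\le L$, are uniformly Lipschitz over $\pr_L\times\hr$. Chebyshev's inequality therefore gives $\PM(\er_L^c)=O((\log n)^3/n)$ uniformly over this set.

Let $T_L,\Lambda_L,\eta_L$ be given by lemma \ref{control}. Choose $n_1<n_2<\cdots$ such that, for $n\ge n_L$, the conclusion of that lemma holds, $\Lambda_Lh\le\sqrt h\le\min(z_0,1-z_0)$, and $\PM(\er_L^c)\le n^{-1/2}$ on $\pr_L\times\hr$. Let $L(n)=\max\{L:n_L\le n\}$.

Call a pair $(P^*,S^*)\in\pr_L\times\hr$ \emph{compatible} if its functions $v_j^*$ satisfy $\|\tilde v_j-v_j^*\|\le\eps_n$ for $0\le j\le L$. Let $\mathcal C_L\subset\RM^L$ be the set of slope vectors at $z_0$ of compatible pairs. Let $\hat L$ be the largest $L\le L(n)$ for which $\mathcal C_L$ is non-empty and has diameter at most $\eta_L$ in the maximum norm, and pick $\hat s\in\mathcal C_{\hat L}$. The estimator is $T_{\hat L}(z_0;\hat s)$, truncated to $[-M,M]$. It is zero if there is no such $L$.

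\emph{Risk.} Fix $L$ with $P\in\pr_L$, let $\|S-S_0\|\le\delta$, and work on $\er_{L(n)}$. The true pair is compatible at every level between $L$ and $L(n)$. Take two compatible pairs at level $L$. Their regression functions are within $\delta+2\eps_n$ of $S_0$. For $j\le L$, the difference $m$ of their functions $m_j$ thus satisfies
$$\|m\|_\kappa\le C_L,\qquad\sup_x|m(x,S_0(x))|\le C_L(\delta+\eps_n).$$
By lemma \ref{ident} and the equicontinuity of the $\partial_\theta m_j$, their slopes at $z_0$ differ by at most $\eta_L$ once $\delta\le\delta(L,S_0)$ and $n$ is large. Hence $\hat L\ge L$. It follows that the true slope vector lies in $\mathcal C_{\hat L}$, and so it is within $\eta_{\hat L}$ of $\hat s$.

The statistics $T_l(z_0;\cdot)$, $l\le L(n)$, use only discarded observations. They are therefore independent of the $\tilde v_j$. Apply lemma \ref{control} conditionally on the $\tilde v_j$, and use $V_{\hat L}\le V_L$. For $\delta\le\delta(L,S_0)$ and large $n$ this gives
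\begin{equation}\label{bound2}
\varphi_n\EM|\hat S_n(z_0)-S(z_0)|\le\cc\,V_L(z_0,S(z_0))^r+\frac1L+\frac{2M\varphi_n}{\sqrt n}.
\end{equation}
Let $n\to\infty$, then $\delta\to0$, then $L\to\infty$. Lemma \ref{info} and theorem \ref{th1} give the first assertion.

For the second, allow only laws independent of $x$ in the compatible pairs, and use the second case of lemma \ref{ident}.\findem

\subsection{Proof of theorem \ref{th3}}

Let $\chi$ be smooth, equal to $1$ near $z_0$, and supported in an open interval on which $S_0$ is $C^\kappa$. If $S_0$ is constant, take $\chi=1$. Let $P^a$ correspond to
$$G(x,\theta)=\exp\{a\chi(x)(\theta-S_0(x))\}.$$
This law is regular by remark \ref{example}, and $I(z_0,\theta)\ge2a^2$.

Fix a smooth $F$ with $0\le F\le1$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Let $u=c_0h^\beta F((\cdot-z_0)/h)$. Here $c_0\in(0,1/2]$ does not depend on $a$, and is so small that $S_0+u$ and $S_0+2u$ belong to $\hr$ for large $n$.

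Under $(P^a,S_0+2u)$ and under $(P^{2a},S_0+u)$ the observations have the same variances $e^{4au(x_k)}$. Their means differ by $u(x_k)$, and $\sum_ku(x_k)^2\to c_0^2\int F^2\le1/2$. So the total variation distance is at most $1/2$ for large $n$. Under one of the two hypotheses, the error at $z_0$ is then at least $c_0h^\beta/2$ with probability at least $1/4$, and $\rho_n\ge c_0(2a^2)^r/8$. The same hypothesis occurs for infinitely many $n$, and $\|u\|\to0$. Let $a\to\infty$.\findem

\subsection{Proof of theorem \ref{th4}}

Use (\ref{bayes}) with $S_1=0$ and $z=1/2$. In the interval of length $\ell_n=\sqrt{\mu_n}+\sqrt h$ centred at $1/2$, place points $z_i$ at spacing $Rh$. Let
$$S=\sum_ih^\beta f_i\big((\cdot-z_i)/h\big),$$
with $f_i$ drawn independently from $\Pi$. For a large fixed $R$, the supports are disjoint and $S\in\hr$ for large $n$. Let $B$ bound the functions in the support of $\Pi$, and choose a small $\eta>0$ such that they satisfy $|f(t)-f(0)|\le\eps$ for $|t|\le\eta$.

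We may assume $|\tilde S_n|\le Bh^\beta$, so that $\varphi_n\EM|\tilde S_n(z)-S(z)|\le2B$. The observations outside the $i$th window are independent of $f_i$ and of those inside it. Since (\ref{bayes}) holds for every sequence $z_n\to1/2$, the prior mean of this risk is at least $\cc\sigma^{2r}-3\eps$ for large $n$, at every $z$ within $\eta h$ of some $z_i$. These points have measure at least a constant times $\ell_n$. For some $S$, a fraction at least $\eps/(2B)$ of them has risk at least $\cc\sigma^{2r}-4\eps$. This set has measure greater than $\mu_n$ for large $n$, and $I(z,S(z))\to\sigma^{-2}$ uniformly on it.\findem

\subsection{Proof of theorem \ref{th5}}

Fix $L$ and put $\eps=1/L$. We construct an estimator with the following property. For large $n$ and every $(P,S)\in\pr_L\times\hr$,
\begin{equation}\label{bound5}
\varphi_n\EM|\hat S(z)-S(z)|\le\cc\,V_L(z,S(z))^r+5\eps
\end{equation}
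outside a set of measure at most $C_L\sqrt h$. As $\sqrt h=n^{-1/(4\beta+2)}=o(\mu_n)$, we can then let $L=L(n)$ tend to infinity so slowly that (\ref{bound5}) holds and $C_L\sqrt h\le\mu_n$. Lemma \ref{info} and theorem \ref{th4} finish the proof. All constants below are uniform over $\pr_L\times\hr$.

The construction rests on an alternative. Either a kernel estimator with a large bandwidth has small bias at almost all points, or its bias is large often enough to reveal the slopes.

\emph{A kernel estimator.} Let $Q$ be of bounded variation, supported in $[-1,1]$, with $\int Q=1$ and $\int tQ=\int t^2Q=0$. Write $Q_\lambda(t)=Q(t/\lambda)/\lambda$. Choose $\lambda\ge1$ such that $L\int Q_\lambda^2\le\eps^2$ and $K\lambda^{-\beta}\int|Q|\le\eps$. Let $T_L,\Lambda_L,\eta_L$ be given by lemma \ref{control}. The points within $\max(\lambda,\Lambda_L)h$ of $0$ or $1$ go into the exceptional set, and we set $\hat S=0$ there. At the other points put
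$$\phi=Q_\lambda-Q_{1/\lambda},\qquad b(z)=\varphi_n\int\phi(t)S(z+ht)\,dt,\qquad\bar S(z)=\frac{X_0(Q_\lambda,z)}{\varphi_n}.$$
The function $\phi$ is orthogonal to $1,t,t^2$. By lemma \ref{taylor} and the choice of $\lambda$, we have $|b|\le C_0$ and, for large $n$,
\begin{equation}\label{kernel}
\varphi_n\big(\EM|\bar S(z)-S(z)|^2\big)^{1/2}\le|b(z)|+3\eps .
\end{equation}

\emph{Estimation of the slopes.} Choose $\eta\in(0,1/6]$ such that $6\eta(1+|s_j|)\le\eta_L$ for all $j\le L$. Divide the range of $z$ into $N_0$ equal cells, with $N_0$ fixed and so large that each $s_j$ oscillates by at most $\eta$ on each cell.

Let $\tau=\min(\kappa-\beta,1)$ and fix an even integer $q$ with $q\tau\ge1/2$. For $1\le i\le q$, let $X_j^{(i)}(z)$ be $q$ times the part of the sum $X_j(\phi,z)$ with $k\equiv i\pmod q$. For a cell $\Delta$ define
$$A_j=\int_\Delta X_j^{(1)}(z)\,X_0^{(2)}(z)\cdots X_0^{(q)}(z)\,dz\quad(0\le j\le L),\qquad A=\int_\Delta b(z)^q\,dz .$$
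Products over independent subsamples are a standard way to estimate powers \citep{nem}. The high power is used here to suppress points where $b$ is no larger than the error $h^\tau$ of lemma \ref{taylor}.

The $q$ factors are independent. By lemma \ref{taylor} and Young's inequality, the mean of the integrand differs from $s_j(z)b(z)^q$ by at most
$$C\sum_{i=1}^q|b(z)|^{q-i}h^{i\tau}\le\eta\,b(z)^q+C'h^{q\tau}.$$
The integrand has a bounded second moment, and its values at points more than $2\lambda h$ apart are independent. So $\Var A_j\le Ch$.

Choose $\eta'\in(0,\eta_L]$ with $\sqrt{\eta'}(C_0+3\eps)\le4\eps$. By Chebyshev's inequality there is a constant $R$ such that, with probability at least $1-\eta'$,
\begin{equation}\label{good}
|A_j-s_j(z)A|\le2\eta A+\eta R\sqrt h\qquad\text{for all }z\in\Delta,\ 0\le j\le L.
\end{equation}

\emph{The estimator.} Let $\er=\{A_0\ge2R\sqrt h\}$ and $\hat s=(A_j/A_0)_{1\le j\le L}$. For $z\in\Delta$, put $\hat S(z)=T_L(z;\hat s)$ on $\er$ and $\hat S(z)=\bar S(z)$ on $\er^c$.

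Suppose that (\ref{good}) holds. If $A<R\sqrt h$, then $A_0<\frac32R\sqrt h$ and $\er$ fails. If $A\ge R\sqrt h$, then $|A_j-s_j(z)A|\le3\eta A$, whence
$$A_0\ge A/2,\qquad|\hat s_j-s_j(z)|\le6\eta(1+|s_j(z)|)\le\eta_L .$$
In both cases, $\er$ and (\ref{good}) together imply that $\hat s$ is accurate to within $\eta_L$. Lemma \ref{control} gives, at every $z\in\Delta$,
$$\varphi_n\EM\,\mathbb I_{\er}|\hat S(z)-S(z)|\le\cc\,V_L(z,S(z))^r+\eps .$$
If $|b(z)|\le\eps$, the contribution of $\er^c$ is at most $4\eps$ by (\ref{kernel}). If $A\ge4R\sqrt h$, then (\ref{good}) implies $\er$, so $\PM(\er^c)\le\eta'$. The contribution of $\er^c$ is then again at most $4\eps$, by (\ref{kernel}) and the Cauchy--Schwarz inequality.

Thus (\ref{bound5}) can fail only at points with $|b(z)|>\eps$ lying in cells with $A<4R\sqrt h$. By Markov's inequality these points have measure at most $4N_0R\eps^{-q}\sqrt h$.\findem

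\subsection{Proof of theorem \ref{th6}}

There is $H>0$ such that $\mu_n\le H\sqrt h$ along a subsequence, to which we restrict $n$. Fix $B\ge1$. The number $a\ge\sqrt B$ will be chosen in terms of $B$ and $H$. With $F$ as in the proof of theorem \ref{th3}, put
$$w=(B/a^2)^{1/(2\beta+1)}h,\qquad N=\lfloor1/(2w)\rfloor,\qquad u_i(x)=c_0w^\beta F\big(x/w-2i+1\big)$$
for $1\le i\le N$. Let $u=\sum_i\omega_iu_i$, where the $\omega_i$ are independent Bernoulli variables of parameter $\pi_n=41H\sqrt h$. This is a sparse mixture of the kind used in signal detection \citep{ingster}. For a small $c_0\le1/2$ depending only on $K$, $\beta$ and $F$, both $u$ and $2u$ lie in $\hr$ for large $n$.

Hypothesis 1 is $(P^{2a},u)$ and hypothesis 2 is $(P^a,2u)$. Under hypothesis $l$, the variable $y_k$ is Gaussian with mean $l\,u(x_k)$ and standard deviation $e^{2au(x_k)}$. Consider the observations in one window with $\omega_i=1$. Let $\mathcal L_l$ be their likelihood ratio under hypothesis $l$ with respect to the standard Gaussian law, and let $\EM_0$ be expectation under the latter. Uniformly in $i$,
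$$\sum_ku_i(x_k)^2\to\zeta=c_0^2\frac B{a^2}\int F^2\le\frac B{a^2}.$$
For one observation, the likelihood ratios of $\mathcal N(m,e^{2t})$ and $\mathcal N(m',e^{2t'})$ have inner product $1+mm'+2tt'$ up to third order terms. Hence $\EM_0\mathcal L_l\mathcal L_{l'}\to\exp\{(ll'+8a^2)\zeta\}$, and for large $n$
\begin{equation}\label{chi}
\EM_0(\mathcal L_1-\mathcal L_2)^2=e^{8a^2\zeta}(e^{\zeta}-2e^{2\zeta}+e^{4\zeta})+o(1)\le Ce^{8B}B/a^2,
\end{equation}
where $C$ is an absolute constant.

When $\omega_i$ is random, the two likelihood ratios in the window are $1-\pi_n+\pi_n\mathcal L_l$. Their squared Hellinger distance is at most $\pi_n^2\EM_0(\mathcal L_1-\mathcal L_2)^2$. The sum over all windows is at most
$$C'H^2e^{8B}(B/a^2)^{2r}.$$
Choose $a$ so large that this quantity and (\ref{chi}) are small. Then, for every $i$, the laws of the whole sample under the two hypotheses, given only $\omega_i=1$, are at total variation distance at most $1/2$.

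Let $p_l(z,\omega)$ be the probability, under hypothesis $l$ and given $\omega$, that the error at $z$ is at least $c_0w^\beta/2$. On an interval of length $w$ we have $u_i=c_0w^\beta$. If $z$ is in this interval and $\omega_i=1$, the two target values differ by $c_0w^\beta$. Hence $\EM(p_1+p_2\mid\omega_i=1)\ge1/2$, and
$$\PM\big(\max(p_1,p_2)\ge1/8\mid\omega_i=1\big)\ge1/8 .$$
The expected measure of $\{z:\max(p_1,p_2)\ge1/8\}$ is therefore at least $N\pi_nw/8\ge\pi_n/20$. So for some $\omega$ and some $l$, the set $\{z:p_l\ge1/8\}$ has measure at least $\pi_n/40>\mu_n$. Both laws have $I\ge2a^2$, so on this set
$$\rho_n\ge\varphi_n(2a^2)^rc_0w^\beta/16\ge c_0B^r/16 .$$
The same $l$ occurs for infinitely many $n$, and $B$ is arbitrary.\findem

\appendix
\section{Appendix}

Write $\langle\phi,Y\rangle=\int\phi\,dY$ and $\langle f,g\rangle=\int fg$. In model (\ref{wn}), a \emph{rule} is an estimator
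$$\langle\phi_0,Y\rangle+\Phi\big(\langle\phi_1,Y\rangle,\dots,\langle\phi_d,Y\rangle\big),$$
where $\Phi$ is Lipschitz, the $\phi_i$ are even, Lipschitz and compactly supported, $\int\phi_0=1$, and $\int\phi_i=0$ for $i\ge1$.

\begin{lemme}\label{white}
Let $\eps>0$.

(a) For each $\sigma>0$ there is a prior on finitely many compactly supported members of $\Sigma$ whose Bayes risk is at least $\cc\sigma^{2r}-\eps$.

(b) For each $\bar\sigma$ there are rules $(\phi_0,\dots,\phi_d,\Phi_\sigma)$, $0\le\sigma\le\bar\sigma$, whose maximal risk over $\Sigma$ at noise level $\sigma$ is at most $\cc\sigma^{2r}+\eps$. The $\phi_i$ do not depend on $\sigma$, and $\Phi_\sigma$ is a convex combination of finitely many fixed Lipschitz functions with weights continuous in $\sigma$.
\end{lemme}

\dem Take $\sigma=1$, and let $c_*\le\cc$ be the supremum of the Bayes risks of the priors in (a). We construct rules whose maximal risk is arbitrarily close to $c_*$, by a localization that increases neither the noise nor, appreciably, the H\"older constant.

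Let $\eta>0$. Take a smooth even $\chi$, non-increasing on $[0,\infty)$, equal to $1$ on $[0,1/\eta]$, zero beyond some $R$, and such that $|t\chi'|+|t^2\chi''|\le\eta$. A slowly decreasing function of $\log|t|$ will do. For a continuous $f$ with even part $f_e$, and $t>0$, put
$$\bar f(t)=\frac1t\int_0^tf_e,\qquad\ar f(\pm t)=\chi(t)f_e(t)+\int_t^\infty\chi'\bar f .$$
Let $\phi_0(t)=-\int_{|t|}^\infty\chi'(u)\,du/(2u)$. This is a probability density bounded by $\eta$, so $\int\phi_0^2\le\eta$. Also
\begin{equation}\label{split}
f(0)=\langle\phi_0,f\rangle+\ar f(0).
\end{equation}
Since $f_e-\bar f=t\bar f'$, we have
$$\int_0^Rf_eg_e=\int_0^R(f_e-\bar f)(g_e-\bar g)+R\bar f(R)\bar g(R).$$
Moreover $\overline{\ar f}(t)=\chi(t)\bar f(t)+\int_t^\infty\chi'\bar f$, which vanishes at $R$. Therefore
$$\langle\ar f,g\rangle=2\int_0^R\chi\,(f_e-\bar f)(g_e-\bar g).$$
So $\ar$ is symmetric, is a contraction in $L^2$, and annihilates constants.

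Let $f\in\Sigma$. For $t>0$ we have $|f_e'|\le Kt^\alpha$, $|\bar f'|\le Kt^\alpha$, $|f_e-\bar f|\le Kt^\beta$, and
$$(\ar f)'=\chi f_e'+\chi'(f_e-\bar f).$$
For $0<|s|\le|t|$, the increment of the first term between $s$ and $t$ is at most
$$K|t-s|^\alpha+K|s|^\alpha\eta\log|t/s|\le K(1+\eta/\alpha)|t-s|^\alpha .$$
The second term has derivative at most $2K\eta|t|^{\alpha-1}$ in absolute value, so its H\"older seminorm is at most $4K\eta/\alpha$. Put $\vartheta=(1+5\eta/\alpha)^{-1}$. Then $\vartheta\ar f$ belongs to the set $\Theta$ of members of $\Sigma$ supported in $[-R,R]$.

The set $\Theta$ is compact in the uniform norm. Consider the estimators $\Psi(\langle e_1,Y\rangle,\dots,\langle e_d,Y\rangle)$, with $d$ arbitrary, $e_i\in C_c^\infty$, and $\Psi$ bounded and Lipschitz. They form a convex set, which is dense in $L^1$ under every prior. The average risk is convex in the estimator. It is affine and continuous in the prior, and the priors on $\Theta$ form a compact convex set. By the minimax theorem of \citet{fan}, the infimum over these estimators of the maximal risk on $\Theta$ equals the largest Bayes risk on $\Theta$. The latter is at most $c_*$: moving a prior to a fine finite net changes the laws of $Y$ little in total variation, and estimators may be taken bounded. So some $\Psi$ has risk at most $c_*+\eta$ on $\Theta$.

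For $f\in\Sigma$, the vector $U=(\langle\vartheta\ar e_i,Y\rangle)_i$ has mean $(\langle e_i,\vartheta\ar f\rangle)_i$, and its covariance is dominated by the Gram matrix of the $e_i$. Let $Z$ be an independent centred Gaussian vector that makes up the difference. Then
$$\langle\phi_0,Y\rangle+\vartheta^{-1}\EM_Z\Psi(U+Z)$$
is a rule. By (\ref{split}) and Jensen's inequality its risk is at most $\sqrt\eta+(c_*+\eta)/\vartheta$. Letting $\eta\to0$ shows that $c_*=\cc$ and that rules approach this value. Scaling extends both facts to every $\sigma>0$, which proves (a).

For each $\sigma_0\in[0,\bar\sigma]$ take a rule with maximal risk at most $\cc\sigma_0^{2r}+\eps/2$; for $\sigma_0=0$, a narrow kernel. Its risk is Lipschitz in $\sigma$, uniformly in $f$, so it satisfies the bound of (b) near $\sigma_0$. Combine finitely many of these rules by a partition of unity, and use the convexity of the loss. The differences between their kernels $\phi_0$ have integral zero and can be included among the $\phi_i$.\findem

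\begin{lemme}\label{info}
For a regular law, $I$ is positive and $V_L$ decreases to $1/I$ uniformly on $[0,1]\times[-M,M]$.
\end{lemme}

\dem Fix $(x,\theta)$ in this set and let $\ell$ be the score, so that $\EM\ell=0$ and $\EM\ell^2=I$. As second moments are bounded, differentiability in quadratic mean gives $\partial_\theta m_j=\EM\psi_j\ell$ for all $j\ge0$. In particular $\EM y\ell=1$, so $I>0$. Each variable in (\ref{VL}) has covariance $1$ with $\ell$, hence variance at least $1/I$.

Conversely, $\psi_j\to\ell/I$ in $L^2(P_{x,\theta})$ along a sequence of indices. Along it $\partial_\theta m_j\to1$, and the variable in (\ref{VL}) tends to $\ell/I$. So $V_L\downarrow1/I$. All these functions are continuous, and Dini's theorem applies.\findem

\begin{lemme}\label{taylor}
Let $\phi$ be compactly supported and of bounded variation, and put $b(z)=\varphi_n\int\phi(t)S(z+ht)\,dt$. The following bounds are uniform over $\pr_L\times\hr$, over $0\le j\le L$, and over the $z$ with $z+h\operatorname{supp}\phi\subset[0,1]$:
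$$\Var X_j(\phi,z)=O(1),\qquad\EM X_0(\phi,z)=b(z)+O(h^\beta).$$
If $\phi$ is orthogonal to $1,t,t^2$, then also, with $\tau=\min(\kappa-\beta,1)$,
$$b(z)=O(1),\qquad\EM X_j(\phi,z)=s_j(z)b(z)+O(h^\tau).$$
The same holds if the sum (\ref{X}) is restricted to a residue class modulo a fixed $q$ and multiplied by $q$.
\end{lemme}

\dem The sum has $O(\varphi_n^2)$ independent terms of bounded variance. The function $t\mapsto\phi(t)v_j(z+ht)$ has bounded variation. Comparing its Riemann sum with its integral gives
$$\EM X_j(\phi,z)=\varphi_n\int\phi(t)v_j(z+ht)\,dt+O\big(\varphi_n/(nh)\big),$$
with or without the restriction, and $\varphi_n/(nh)=h^\beta$.

Let $l$ be the tangent line to $S$ at $z$. For $x-z=O(h)$ we have $S(x)-l(x)=O(h^\beta)$, which bounds $b$ in the orthogonal case. The function $\partial_\theta m_j$ is H\"older of order $\tau$, so
$$v_j(x)=m_j(x,l(x))+s_j(z)\big(S(x)-l(x)\big)+O(h^{\beta+\tau}).$$
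The first term is a polynomial of degree at most two, up to $O(h^{\min(\kappa,3)})$, and $\min(\kappa,3)\ge\beta+\tau$. Integrate against $\phi$.\findem

\begin{lemme}\label{control}
For each $L$ there are $\Lambda_L,\eta_L>0$ and statistics $T_L(z;s)$, $s\in\RM^L$, which use only the observations with $|x_k-z|\le\Lambda_Lh$ and have the following property for all large $n$. Let $(P,S)\in\pr_L\times\hr$ and $z\in[\Lambda_Lh,1-\Lambda_Lh]$. Let $\hat s$ be any random vector and $\er$ any event such that
$$\PM\Big(\er\cap\Big\{\max_{1\le j\le L}|\hat s_j-s_j(z)|>\eta_L\Big\}\Big)\le\eta_L .$$
Then
$$\varphi_n\EM\,\mathbb I_\er|T_L(z;\hat s)-S(z)|\le\cc\,V_L(z,S(z))^r+1/L .$$
\end{lemme}

\dem \emph{Construction.} Let $\Gamma(x,\theta)$ be the covariance matrix of $(\psi_j(y))_{0\le j\le L}$ under $P_{x,\theta}$. These matrices are bounded and equicontinuous over $\pr_L$. This follows from (\ref{smooth}), after a truncation for the entry $\Var y$. The true value $\omega_z=(\Gamma(z,S(z)),s_1(z),\dots,s_L(z))$ thus lies in a fixed set $\Omega$, the product of a compact convex set of non-negative matrices and a cube.

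Fix $\eps>0$. For $\omega=(\Gamma,s)\in\Omega$ and $w\in\RM^L$, let $\mathcal V(\omega,w)$ be the variance of $y+\sum_jw_j(\psi_j(y)-s_jy)$ computed from $\Gamma$. Let $w(\omega)$ minimize the strictly convex quadratic function $\mathcal V(\omega,w)+\eps\sum_jw_j^2$, and put $\sigma^2(\omega)=\mathcal V(\omega,w(\omega))$. Both are continuous on $\Omega$. Comparison with the unit vectors gives
\begin{equation}\label{sig}
\sigma^2(\omega_z)\le V_L(z,S(z))+\eps .
\end{equation}

Take the rules of lemma \ref{white}(b) with $\bar\sigma=\max_\Omega\sigma$. Let $\Lambda\ge1$ be such that $[-\Lambda,\Lambda]$ contains the supports of the $\phi_i$. Let $\pi_i$ be the projection of $\phi_i$ on the polynomials of degree at most two in $L^2[-\Lambda,\Lambda]$, extended by zero. Expanding in Legendre polynomials gives $\int\pi_i^2\le C/\Lambda$. The function $\phi_i^*=\phi_i-\pi_i$ is orthogonal to $1,t,t^2$. Define
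\begin{align*}
Z_i(\omega)&=X_0(\phi_i,z)+\sum_{j=1}^Lw_j(\omega)\big(X_j(\phi_i^*,z)-s_jX_0(\phi_i^*,z)\big),\\
T(\omega)&=\varphi_n^{-1}\big\{Z_0(\omega)+\Phi_{\sigma(\omega)}(Z_1(\omega),\dots,Z_d(\omega))\big\}.
\end{align*}
Let $\hat\Gamma$ be the empirical covariance matrix on the window $|x_k-z|\le h$. It is uniformly consistent, by equicontinuity and the moment bound. We set $T_L(z;s)=T(\hat\omega)$, where $\hat\omega$ is the projection of $(\hat\Gamma,s)$ on $\Omega$.

\emph{Risk at the true value.} Consider any sequence of triples $(P,S,z)$ indexed by $n$. Along a subsequence $\omega_z\to\omega$, and
$$\varphi_n\big(S(z+ht)-S(z)-htS'(z)\big)\to f(t)$$
uniformly on $[-\Lambda,\Lambda]$. The limit has $f(0)=0$, and its affine extension outside this interval belongs to $\Sigma$. By lemma \ref{taylor},
$$\EM Z_i(\omega_z)-\varphi_nS(z)\mathbb I_{\{i=0\}}\to\langle\phi_i,f\rangle .$$
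Put $U_k=\sum_jw_j(\omega_z)(\psi_j(y_k)-s_j(z)y_k)$ and $t_k=(x_k-z)/h$. Then
$$Z_i(\omega_z)=\frac1{\varphi_n}\sum_k\phi_i(t_k)(y_k+U_k)-\frac1{\varphi_n}\sum_k\pi_i(t_k)U_k .$$
By Lyapunov's theorem the first sums, once centred, converge jointly in distribution to $(\sigma(\omega)\int\phi_i\,dW)_i$. Their second moments are bounded. The second sums have limiting variance at most $C/\Lambda$. Neither $C$ nor the Lipschitz constant of $\Phi_\sigma$ depends on $\Lambda$. We can therefore fix $\Lambda_L=\Lambda$ so large that, by lemma \ref{white}(b) and (\ref{sig}), for all large $n$ and uniformly in $(P,S,z)$,
$$\varphi_n\EM|T(\omega_z)-S(z)|\le\cc\,V_L(z,S(z))^r+\cc\,\eps^r+3\eps .$$

\emph{Substitution.} Let
$$\Xi=1+\sum_{i\ge1}|X_0(\phi_i,z)|+\sum_{i\ge0}\sum_{j=0}^L|X_j(\phi_i^*,z)| .$$
The $\phi_i$, $i\ge1$, annihilate affine functions, so lemma \ref{taylor} gives $\EM\Xi^2\le C$. From the form of $T$, there is a bounded modulus of continuity $\varpi$, independent of $n$, such that for all samples and all $\omega,\omega'\in\Omega$,
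$$\varphi_n|T(\omega)-T(\omega')|\le\varpi(|\omega-\omega'|_\infty)\,\Xi .$$
By the Cauchy--Schwarz inequality and the hypothesis on $\hat s$,
$$\varphi_n\EM\,\mathbb I_\er|T_L(z;\hat s)-T(\omega_z)|\le C\big(\varpi(\eta_L)+\sqrt{\eta_L}\big)+o(1).$$
For small $\eta_L$ and large $n$ this is at most $\eps$. It suffices to have chosen $\eps$ with $\cc\eps^r+4\eps\le1/L$.\findem

\begin{lemme}\label{ident}
Let $S_0\in\hr$ be singular at $z_0$. For all $B,\eta>0$ there is $\delta>0$ such that
$$\|m\|_\kappa\le B\ \text{ and }\ \sup_x|m(x,S_0(x))|\le\delta\quad\text{imply}\quad|\partial_\theta m(z_0,S_0(z_0))|\le\eta .$$
The same holds for every non-constant $S_0\in\hr$ if $m$ is required not to depend on $x$.
\end{lemme}

\dem Otherwise the Arzel\`a--Ascoli theorem gives $m\in C^\kappa(D)$ with $m(x,S_0(x))=0$ for all $x$ and $\partial_\theta m(z_0,S_0(z_0))\ne0$. Differentiating, we get near $z_0$
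$$S_0'(x)=-\frac{\partial_xm}{\partial_\theta m}\big(x,S_0(x)\big).$$
The quotient is a $C^{\kappa-1}$ function of $(x,\theta)$. By induction on the number of derivatives, $S_0$ is $C^\kappa$ near $z_0$, a contradiction.

In the second case $m$ vanishes on the range of $S_0$. This is an interval of positive length containing $S_0(z_0)$, so $m'(S_0(z_0))=0$, again a contradiction.\findem

\end{document}
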